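# Randomized black-box methods need nearly $n^{1/3}$ Newton systems to halve the gap of a monotone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods that access a monotone horizontal linear complementarity problem of dimension $n$ only through exact solutions of diagonally scaled Newton systems. Scalings and right-hand sides may be chosen adaptively and at random, and all other computation is free. Matrix entries and transposed systems are not available. For every sufficiently large $n$ we construct a distribution of problems with a known central point. On it, any such method that solves at most $n^{1/3}/(\log n)^{15}$ systems halves the complementarity gap with probability at most $n^{-1/4}$. The bound covers predictors and correctors of any order, in any neighborhood of the central path. The problems are nonsymmetric, and no bound is claimed for linear programming.

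**Key words.** linear complementarity problem, interior-point algorithm, higher order method, randomized algorithm, lower bound

## 1. Introduction

Starting from a central point, a path-following method halves the gap of a monotone linear complementarity problem (LCP) by solving $O(\sqrt n)$ Newton systems [7]. In practice far fewer systems are needed, especially with wide neighborhoods and higher order directions. Potra [12] combined these two devices in corrector-predictor methods whose iterations consist of two factorizations and a number of backsolves proportional to the order. With order $\Omega(\log n)$ they attain $O(\sqrt nL)$ iteration complexity in the $\mathcal N_\infty^-$ neighborhood. Since backsolves are cheap, it is natural to ask whether a better use of them could remove the polynomial dependence on $n$.

The published lower bounds for interior point methods that we know do not answer this question. Some concern particular search directions. Todd and Ye [16] gave linear programs on which a class of long-step methods needs $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor; see [18] for a recent discussion. Others count the segments of a trajectory that stays near the central path [1,2,5]. In a wide neighborhood, however, a single segment always halves the gap (Proposition 1). The difficulty lies in finding it.

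Randomization is a further issue. A few backsolves with random right-hand sides give information about all coordinates at once, and Lee and Sidford [8] use them to reweight the central path. Oracle lower bounds are available for matrix-vector products, both for linear equations [4] and, in the deterministic case, for packing and covering programs [6]. A Newton system with arbitrary scaling is a more powerful query. Moreover, the usual way of defeating randomized methods is to rotate the problem at random, and rotations do not preserve the nonnegative orthant.

In this paper we prove that, for large $n$, every randomized method that sees the problem only through diagonally scaled Newton systems needs more than $n^{1/3}/(\log n)^{15}$ of them to halve the gap from a central point. This is the exponent of Todd and Ye, now for monotone LCP and with no assumption on directions, order, line searches or neighborhoods. The model, which excludes transposed systems, is defined in Section 2.

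The hard problem is a chain of about $n^{1/3}$ random matrices, which we call links. Each link carries one hidden sparse vector to the next almost without loss. A point with small gap reveals the end of the chain, while a Newton system uncovers only $O(\log^2 n)$ new links. The main difficulty is that every system also probes all the distant links, and consecutive links share a hidden vector. We control this by showing that a second moment bound contracts from each link to the next.

Chain constructions go back to Nemirovsky and Yudin [9]. Truncated likelihood ratios were used for adaptive queries to a matrix with a planted low rank part by Simchowitz, El Alaoui and Recht [15]. We also use Mehler's formula, Maurey's sampling argument and the John–Nirenberg argument.

We write $e$ for a vector of ones, and products and quotients of vectors are componentwise. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The orthogonal projection onto $V$ is $P_V$. The integral of $f$ with respect to a measure $\nu$ is $\nu(f)$. The letter $C$ denotes absolute constants, and $n$ is always sufficiently large. We use the following standard facts.

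- **(F1)** A real $\Lambda_0$-Lipschitz function of independent centered Gaussians of variance at most 1 has variance at most $\Lambda_0^2$. It exceeds its mean by $t$ with probability at most $\exp(-t^2/2\Lambda_0^2)$. In particular, a $d\times N$ matrix with such entries, $N\le d$, has norm at most $3\sqrt d$ except with probability $\mathrm e^{-d/2}$ [3].
- **(F2)** A continuous real martingale with quadratic variation at most $v$ ever moves by $t$ with probability at most $2\exp(-t^2/2v)$ [13]. The same tail bound holds for $\|\sum\pm u_i\|$ with independent uniform signs and $v=\sum\|u_i\|^2$ [11].
- **(F3)** Independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le v$ satisfy $\mathbb E\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+v\log N$ [17].
- **(F4)** A multilinear polynomial $f$ of degree at most two in independent copies of a fixed two-valued variable satisfies $\|f\|_{L^p}\le Cp\|f\|_{L^2}$ for $p\ge2$ [10].

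## 2. The horizontal linear complementarity problem and its Newton systems

The horizontal LCP asks for $x,s\in\mathbb R^n$ with
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{1}$$
It is monotone if $Qu+Rv=0$ implies $u^Tv\ge0$. We assume that $(e,e)$ is feasible, so that it is the central point with $\mu=x^Ts/n=1$.

**Proposition 1.** *If (1) is monotone, the segment from $(e,e)$ to the central point with $\mu=1/2$ lies in the wide neighborhood $\{xs\ge\mu e/2\}$.*

*Proof.* At parameter $t\in[0,1]$ the Cauchy–Schwarz inequality gives $x_is_i\ge(1-t+t/\sqrt2)^2\ge1/2$. By monotonicity $\mu$ is convex on the segment, so $\mu\le1$. ∎

A *Newton system* is a system
$$\hat su+\hat xv=f,\qquad Qu+Rv=r, \tag{2}$$
with arbitrary $\hat x,\hat s>0$ and $f,r\in\mathbb R^n$. For a monotone problem it has a unique solution. Every backsolve in [12] is of this form.

A *black-box method* is given $b$ and submits Newton systems one at a time, receiving their exact solutions. Each system, and the final output $(x,s)$, may be any measurable function of $b$, the earlier answers and a random seed. The method has no other access to $Q$ and $R$. It *halves the gap* if
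$$x,s\ge0,\qquad \|Qx+Rs-b\|\le0.01,\qquad x^Ts\le n/2. \tag{3}$$

Our problems have the form
$$Q=I-U,\qquad R=-(I+U),\qquad b=-2Ue. \tag{4}$$
Since $4u^Tv=\|u+v\|^2-\|u-v\|^2$, they are monotone when $\|U\|\le1$. In the variables $y=u+v$ and $z=u-v$, system (2) reads
$$y=Az+c,\qquad z=Uy+r, \tag{5}$$
where $A=\operatorname{diag}((\hat x-\hat s)/(\hat x+\hat s))$ and $c=2f/(\hat x+\hat s)$. Taking $A=0$ shows that products with $Q$ and $R$ are available in this model.

## 3. A random chain

For an integer $q$ put
$$\ell=\log q,\quad \omega=\lceil\ell^{13}\rceil,\quad \Lambda=\omega q,\quad \kappa=\omega^3q,\quad d=\kappa q,\quad K=\lfloor q/100\rfloor .$$
Choose the largest $q$ with $Kd\le n$. Then $n\le2Kd$ and $\Lambda^2/d=1/\omega$. We also put
$$N=\lfloor K/(20\ell^2)\rfloor,\qquad \delta=\ell^3/\omega,\qquad \rho=\sqrt{1-n^{-4}}.$$

The first $Kd$ coordinates are split into $K$ *layers* of size $d$. Each layer is split into $\kappa$ *cells* of size $q$. A *secret* is a vector $\xi\in\mathbb R^d$ with exactly one nonzero entry in each cell, equal to $\pm\kappa^{-1/2}$. If $S$ is its support, let
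$$\phi(\xi)=\frac q{\sqrt{q-1}}\Big(1_S-\frac eq\Big).$$
Then $\|\xi\|=1$, $\|\phi\|^2=d$ and $e^T\phi=0$. For a uniform secret the cells are independent, $\xi$ and $\phi$ have mean zero, $\mathbb E\xi\xi^T=I/d$ and $\mathbb E\phi\phi^T\preceq2I$.

Take uniform secrets $\xi_1,\dots,\xi_K$, standard Gaussian matrices $H_k\in\mathbb R^{d\times d}$ and standard Gaussian vectors $\eta_k\in\mathbb R^d$, all independent. Write $\phi_k=\phi(\xi_k)$, $\pi_k=\phi_k/\sqrt d$ and $\Pi=I-ee^T/d$. For $1\le k<K$, *link* $k$ is the matrix
$$G_k=\xi_{k+1}\big(6\rho\,\phi_k+n^{-2}\eta_k\big)^T+(I-\xi_{k+1}\xi_{k+1}^T)H_k(I-\pi_k\pi_k^T). \tag{6}$$
With $w_k$ denoting the part of $w\in\mathbb R^n$ in layer $k$, define $U$ by
$$(Uw)_1=-\frac{e^Tw}{\sqrt n}\,\xi_1,\qquad (Uw)_{k+1}=U_kw_k,\qquad U_k=\frac{1-1/n}{6\sqrt d}\,G_k\Pi, \tag{7}$$
and let $Uw$ vanish outside the layers. Thus $b$ reveals only $\xi_1$.

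Let $\mathcal M$ be the event that $\|H_k\|,\|\eta_k\|\le3\sqrt d$ for all $k$. By (F1) it fails with probability at most $\mathrm e^{-q}$.

**Proposition 2.** *On $\mathcal M$ the problem (4) is monotone, and every pair satisfying (3) has*
$$\phi_{K-1}^Ty_{K-1}>\sqrt\Lambda\,\|\Pi y_{K-1}\|,\qquad y=x+s. \tag{8}$$

*Proof.* Write $\Pi w_k=t\pi_k+w_k'$ with $w_k'\perp\pi_k$. The two terms of (6) have orthogonal ranges, so
$$\|U_kw_k\|^2\le\big((1-n^{-1}+n^{-2})|t|+n^{-2}\|w_k'\|\big)^2+\tfrac14\|w_k'\|^2\le t^2+\tfrac12\|w_k'\|^2 .$$
Since $\|w\|^2\ge(e^Tw)^2/n+\sum_k\|\Pi w_k\|^2$, it follows that
$$\|w\|^2-\|Uw\|^2\ge\tfrac12\sum_{k<K}\|w_k'\|^2 . \tag{9}$$
This proves monotonicity.

Assume (3), and put $z=x-s$ and $w=y-2e$. Then $\|z-Uw\|\le0.01$ and $\|w\|\le e^Ty+2\sqrt n$. We have
$$2n\ge\|y\|^2-\|z\|^2,\qquad \|y\|^2=\|w\|^2+4e^Ty-4n.$$
Together with (9) this gives $3.98\,e^Ty+\frac12\sum_{k<K}\|w_k'\|^2\le6n+\sqrt n$. Hence $e^Ty\le1.51n$ and $\|w_{K-1}'\|^2\le13n$.

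By (7), $\xi_1^Tz_1\ge0.49\sqrt n-1$. From $y\ge|z|$ and (6) we obtain
$$\pi_k^Ty_k\ge\xi_k^Tz_k-\frac{e^Ty_k}{q\sqrt\kappa},\qquad \xi_{k+1}^Tz_{k+1}\ge\pi_k^Ty_k-\frac{3e^Ty_k}n-1,$$
the first inequality being valid whenever its right side is nonnegative. Since $n\le2K\kappa q$, the subtracted terms add up to at most $1.51\sqrt{2nK/q}+K+5\le0.22\sqrt n$. By induction, $\pi_k^Ty_k\ge\sqrt n/4$ for all $k$.

The squared cosine of the angle between $\pi_{K-1}$ and $\Pi y_{K-1}$ is therefore at least $1/209$. This exceeds $\Lambda/d$, which proves (8). ∎

**Sweeps.** A *sweep* with data $(A,c,r)$ solves (5) with the first formula of (7) replaced by zero. It computes
$$z_1=r_1,\qquad y_k=A_kz_k+c_k,\qquad z_{k+1}=U_ky_k+r_{k+1}$$
in order, and $z=r$, $y=Az+c$ outside the layers.

One Newton system can be answered by two sweeps, with data $(A,c,r)$ and $(A,0,(\xi_1,0,\dots,0))$. If their results are $(y',z')$ and $(y'',z'')$, the solution is $(y',z')+t(y'',z'')$, where $t$ solves $t=-e^T(y'+ty'')/\sqrt n$. Outside $\mathcal M$ we take $t=0$ if this equation is singular.

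We therefore study a deterministic method that knows $\xi_1$ and performs $N$ sweeps. Sweep $t$ uses link $k$ once, in *slot* $(k,t)$. Let $g_{k,t}$ be the normalized component of $\Pi y_k$ orthogonal to
$$V_{k,t-1}=\operatorname{span}(g_{k,1},\dots,g_{k,t-1}).$$
If that component is zero, a fixed rule selects a unit vector of $V_{k,t-1}^\perp$ instead. We give the method the *answer* $Y_{k,t}=G_kg_{k,t}$, from which it can continue the sweep.

The vector $z_{k+1}$ is a known vector plus a known multiple of $Y_{k,t}$. Hence
$$V_{k+1,t}\subset V'+\mathbb R\,A_{k+1}Y_{k,t},\qquad \dim V'\le N+2, \tag{10}$$
where $V'$ and $A_{k+1}$ are determined before slot $(k,t)$. Indeed, we may take for $V'$ the span of $V_{k+1,t-1}$, $e$, the known part of $y_{k+1}$, and the vector given by the fixed rule.

Put $\alpha_{k,t}=\|P_{V_{k,t}}\phi_k\|^2$. Link $k$ is *quiet* at sweep $t$ if $\alpha_{k,t}\le\Lambda$, and *loud* otherwise. In view of (8), our aim is to show that link $K-1$ stays quiet.

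## 4. The likelihood ratio of one link

We arrange the slots as consecutive unit time intervals, and display each answer gradually by joining it to $0$ with an independent Brownian bridge. Let $\mathbb P$ be the true law. Let $\mathbb P_k$ be the law under which the links before $k$ answer truthfully and all other answers are independent standard Gaussian vectors.

Under $\mathbb P_k$ we use the filtration generated by $\xi_1,\dots,\xi_k$ and the displayed paths. The links from $k$ on then display Brownian motions, and $\xi_{k+1},\dots,\xi_K$ are independent of the filtration.

Fix $k$. Let $\xi,\xi'$ be possible values of $\xi_k,\xi_{k+1}$, put $\phi'=\phi(\xi')$, and let $\mathsf E'$ denote the uniform average over $\xi'$. Let $\sigma_k^{\rm loud}(\xi)$ be the start of the first slot $(k,t)$ with $\|P_{V_{k,t}}\phi(\xi)\|^2>\Lambda$. In this section all processes are stopped at that time.

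At a given time, let $\theta_t\in[0,1]$ be the elapsed part of slot $(k,t)$. Let $B$ be the $d\times N$ matrix whose column $t$ is the current value of the path of that slot. Put $a_t=\phi(\xi)^Tg_{k,t}$ if $\theta_t>0$, and $a_t=0$ otherwise, so that $\|a\|^2\le\Lambda$. Finally, put
$$\alpha=\sum_t\theta_ta_t^2,\qquad M=Ba,\qquad \beta=B^T\xi'.$$

Consider first fixed queries. By (6), the components of the answers along $\xi'$ are independent, with means $6\rho a_t$ and variance $1-\rho^2$. Along each of $d-1$ orthonormal directions orthogonal to $\xi'$, the answers form an independent centered Gaussian vector with covariance $I-aa^T/d$.

The successive conditional laws are the same for adaptive queries, because each query is a function of earlier answers. The likelihood ratio of link $k$ against Brownian motion is therefore $L=L_k(\xi,\xi')=FD$, where
$$F=\prod_t\frac{1}{\sqrt{1-\theta_t\rho^2}}\exp\Big(18a_t^2-\frac{(6a_t-\rho\beta_t)^2}{2(1-\theta_t\rho^2)}\Big), \tag{11}$$
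$$D=\Big(1-\frac\alpha d\Big)^{-\frac{d-1}2}\exp\Big(-\frac{\|M\|^2-(a^T\beta)^2}{2(d-\alpha)}\Big). \tag{12}$$
At the ends of slots these are ratios of Gaussian densities. Inside a slot they are the conditional expectations of those ratios.

**Complex product measures.** Let $\lambda\in\mathbb R^N$ be standard Gaussian, and put $\zeta=\rho(6a+\mathrm i\lambda)$. Gaussian integration gives Mehler's formula
$$F=\mathbb E_\lambda\,\mathcal E,\qquad \mathcal E=\exp\Big(\zeta^T\beta-\frac12\sum_t\theta_t\zeta_t^2\Big). \tag{13}$$
Let $Z=\mathsf E'\mathcal E$ and $w=B\zeta/\sqrt\kappa\in\mathbb C^d$. We call $\lambda$ *good* if $\|\lambda\|^2\le\Lambda$, $\|w\|_\infty\le\delta$ and $|Z|\le2$, and *bad* otherwise.

When $\|w\|_\infty\le\delta$, the functional $\langle\Psi\rangle=\mathsf E'[\mathcal E\Psi]/Z$ is a product of complex measures of total mass one, one for each cell. The choice $\xi_i'=\pm\kappa^{-1/2}$ has weight $\mathrm e^{\pm w_i}/(2q\bar c_i)$, where $\bar c_i$ is the average of $\cosh w$ over the cell of $i$. In modulus this is at most twice the uniform weight. The means $\bar\xi=\langle\xi'\rangle$ and $\bar\phi=\langle\phi'\rangle$ are given by
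$$\sqrt d\,\bar\xi_i=\frac{\sinh w_i}{\sqrt q\,\bar c_i},\qquad \bar\phi_i=\frac1{\sqrt{q-1}}\Big(\frac{\cosh w_i}{\bar c_i}-1\Big).$$

Let $f_1(w)=\sqrt d\,\bar\xi$ and $f_2(w)=\bar\phi/\delta$. Extend both maps to $\mathbb C^d$ by first projecting each $w_i$ onto the disc of radius $\delta$. A change of Euclidean size $h$ within a cell changes $\bar c_i$ by at most $C\delta h/\sqrt q$. Hence $f_1$ and $f_2$ are $C/\sqrt q$-Lipschitz. Both vanish at $0$, so
$$\|\bar\xi\|\le C\delta/\sqrt q,\qquad \|\bar\phi\|\le C\delta^2\sqrt\kappa\le\sqrt q . \tag{14}$$

Let $p=2\lceil6\ell\rceil$, and let $\mathcal I$ be the set of indicator functions that prescribe $\xi'$ on at most $2p$ cells. It contains the constant 1 and has at most $\mathrm e^{C\ell^2}$ elements. We call $\xi$ *regular* at a given time if the following conditions hold.

- **(R1)** $\|M\|^2\ge d(\alpha-1)$.
- **(R2)** $\|B\|\le4\sqrt d$. Moreover, for $f\in\{f_1,f_2\}$ and every complex $N\times\Lambda$ matrix $X$ with columns $\|X_j\|^2\le37\Lambda$, the matrix with columns $f(BX_j/\sqrt\kappa)$ has norm at most $C_1(1+\|X\|)$.
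- **(R3)** $\mathbb E_\lambda\big[1_{\rm bad}\,(1+\|\lambda\|^2)\,|\mathsf E'[\mathcal E\Psi]|\big]\le\mathrm e^{-\ell^3}$ for every $\Psi\in\mathcal I$.

**Lemma 1.** *For a suitable absolute constant $C_1$, the $\mathbb P_k$-probability that $\xi_k$ is ever irregular is at most $q^{-10}$.*

*Proof.* (R1). Until it reaches $\pm d$, the martingale $\|M\|^2-d\alpha$ has quadratic variation at most $8d\Lambda^2$. By (F2) it reaches $\pm d$ with probability at most $2\mathrm e^{-\omega/16}$.

(R2). Fix a time, a matrix $X$ and a unit vector $v\in\mathbb C^\Lambda$, and let
$$\Phi(B)=\sum_jv_jf(BX_j/\sqrt\kappa).$$
Its mean is zero. For $f_1$ this holds because $f_1$ is odd. For $f_2$ it holds because the entries in a cell are exchangeable and sum to zero.

Since $\sum_j|v_j|\,\|\Delta X_j\|\le\|\Delta\|_F\|X\|$ for every matrix $\Delta$, the map $\Phi$ is $C\|X\|/\sqrt d$-Lipschitz. Applying (F1) to its coordinates gives $\mathbb E\|\Phi\|^2\le C\|X\|^2$. Applying (F1) to its norm then gives $\|\Phi\|\le C\|X\|$, except with probability $\mathrm e^{-d}$.

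A net of mesh $n^{-20}$ for the time, $X$ and $v$ has at most $\exp(C\Lambda N\ell)=\mathrm e^{o(d)}$ points. By (F2), except with probability $\mathrm e^{-n}$, no entry of $B$ moves by more than $n^{-9}$ between consecutive times of the net. A union bound, with (F1) for $\|B\|$, proves (R2) except with probability $\mathrm e^{-q}$.

(R3). Fix $\lambda$ with $\|\lambda\|^2\le\Lambda$. The real and imaginary parts of each $w_i$ are martingales with quadratic variation at most $37\Lambda/\kappa=37/\omega^2$. In slot $(k,t)$ we have $dZ=Z\zeta_t\bar\xi^{\,T}dB_t$. While $\lambda$ is good, the quadratic variation of $Z$ is thus at most $C\Lambda\delta^2/q\le C\ell^{-7}$. By (F2), $\lambda$ ever becomes bad with probability at most $\mathrm e^{-\ell^5}$.

Now let $\lambda$ be arbitrary, and put $\Lambda'=\rho^2(36\Lambda+\|\lambda\|^2)$. For independent uniform secrets $\xi',\xi''$, Itô's formula shows that the average of
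$$\Psi(\xi')\Psi(\xi'')\,\mathcal E(\xi')\overline{\mathcal E(\xi'')}\,\exp\Big(\xi'^T\xi''\big(\Lambda'-\textstyle\sum_t\theta_t|\zeta_t|^2\big)\Big)$$
is a martingale. It dominates $|\mathsf E'[\mathcal E\Psi]|^2$, because $\Lambda'\ge\sum_t\theta_t|\zeta_t|^2$ and every power of $\xi'^T\xi''$ is a positive semidefinite kernel. Its initial value is at most
$$\Theta(\lambda)=\Big(1+\frac{\cosh(\Lambda'/\kappa)-1}q\Big)^\kappa\le\begin{cases}\exp(\Lambda'^2/d),&\Lambda'\le2\kappa,\\ \exp(\Lambda'-\kappa),&\Lambda'>2\kappa.\end{cases}$$
Doob's inequality gives $\mathbb E\sup|\mathsf E'[\mathcal E\Psi]|^2\le4\Theta$.

If $\|\lambda\|^2\le\Lambda$, then $\Theta\le2$. Otherwise $\sqrt\Theta\le\exp(37\|\lambda\|^2/q)+\exp((\Lambda'-\kappa)/2)$, whence
$$\mathbb E_\lambda\big[1_{\|\lambda\|^2>\Lambda}(1+\|\lambda\|^2)\sqrt\Theta\big]\le2^{N/2}\mathrm e^{-\Lambda/8}+(1+Nn^4)\,n^{2N}\mathrm e^{18\Lambda-\kappa/2}\le\mathrm e^{-q}.$$
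By the Cauchy–Schwarz inequality, the supremum over time of the left side of (R3) has expectation at most $\mathrm e^{-\ell^4}$. Markov's inequality and a union bound over $\mathcal I$ finish the proof. ∎

We record two consequences of regularity. First, (11), (12) and (R1) give
$$F\le\exp\big(19\Lambda-\|6a-\rho\beta\|^2/2\big),\qquad D\le\exp(1+\Lambda\|\beta\|^2/d).$$
If $\|\beta\|^2\le\omega\Lambda=d/\Lambda$, then $D\le8$. Otherwise $FD\le\mathrm e^{-q}$. Therefore
$$L\le8F+\mathrm e^{-q}\le\mathrm e^{20\Lambda}. \tag{15}$$
Second, let $\Psi\ge0$ be a linear combination of elements of $\mathcal I$ whose coefficients have absolute sum at most $\mathrm e^{C\ell^2}$. Then (13), (15) and (R3) give
$$\mathsf E'[L\Psi]\le16\,\mathbb E_\lambda\big[1_{\rm good}|\langle\Psi\rangle|\big]+\mathrm e^{-\ell^3/2}. \tag{16}$$

**Lemma 2.** *Let $\lambda$ be good and $\Psi=\sum_J\Psi_J$, where $J$ runs over the sets of at most two cells. Suppose that $\Psi_J$ depends only on the cells in $J$ and has zero $\langle\cdot\rangle$-mean in each of them. Then*
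$$|\langle\Psi^p\rangle|\le(Cp)^p\,\mathsf E'\Big(\sum_J|\Psi_J|^2\Big)^{p/2}.$$

*Proof.* Expand $\Psi^p$. A product in which some cell occurs exactly once has mean zero. Any other product involves at most $p$ cells, so its mean has modulus at most $2^p\,\mathsf E'\prod|\Psi_J|$.

Let $\varepsilon_j$ be independent variables equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero, and all their higher moments are at least 1. Hence
$$|\langle\Psi^p\rangle|\le2^p\,\mathsf E'\,\mathbb E_\varepsilon\Big(\sum_J|\Psi_J|\prod_{j\in J}\varepsilon_j\Big)^p,$$
and (F4) applies. ∎

A *test* consists of a subspace $V\subset\mathbb R^d$ of dimension at most $2q$, a $d\times d$ matrix $\Gamma$ and a diagonal matrix $A$. A secret $\xi'$ *passes* it if

- **(a)** $\|P_V\phi'\|^2\le q\sqrt\omega$;
- **(b)** $|\phi'^T\Gamma\xi'|\le\omega^{-1/2}\|\Gamma\|_F$;
- **(c)** $\|\Gamma\xi'\|\le\frac12\|\Gamma\|_F$;
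- **(d)** $\operatorname{dist}(\phi',V+\mathbb RA\xi')^2\ge d/100$.

**Proposition 3.** *If $\xi$ is regular, then $\mathsf E'[L\,1_{\xi'\text{ fails}}]\le q^{-10}$ for every test.*

*Proof.* We may assume $\|\Gamma\|_F=1$. For good $\lambda$ write $\phi'=\bar\phi+\sum_j\tilde\phi_j$ and $\xi'=\bar\xi+\sum_j\tilde\xi_j$, where the centered terms are supported on cell $j$. The form $\Psi=\phi'^T\Gamma\xi'$ has the decomposition
$$\Psi_\emptyset=\bar\phi^T\Gamma\bar\xi+\sum_j\langle\tilde\phi_j^T\Gamma\tilde\xi_j\rangle,\qquad \Psi_{\{i,j\}}=\tilde\phi_i^T\Gamma\tilde\xi_j+\tilde\phi_j^T\Gamma\tilde\xi_i,$$
$$\Psi_{\{j\}}=\tilde\phi_j^T\Gamma\bar\xi+\bar\phi^T\Gamma\tilde\xi_j+\tilde\phi_j^T\Gamma\tilde\xi_j-\langle\tilde\phi_j^T\Gamma\tilde\xi_j\rangle .$$
The form $\phi'^TP_V\phi'$ decomposes in the same way.

(a) Let $\Psi=\phi'^TP_V\phi'$ and $\Sigma=\sum_j\|P_V\tilde\phi_j\|^2$. By (14) and the Cauchy–Schwarz inequality,
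$$\Big(\sum_J|\Psi_J|^2\Big)^{1/2}\le C(q+\Sigma+\mathsf E'\Sigma).$$
Let $\phi_j'$ be the part of $\phi'$ in cell $j$. Then $\Sigma\le2q+2\Sigma'$, where $\Sigma'=\sum_j\|P_V\phi_j'\|^2$. The terms of $\Sigma'$ are independent, lie in $[0,q]$, and have total mean at most $4q$. Hence $\mathsf E'\exp(\Sigma'/q)\le C$, and Lemma 2 gives $|\langle\Psi^p\rangle|\le(Cp^2q)^p$. By (16) and Markov's inequality, the failure of (a) contributes at most $q^{-11}$.

(b) Let $\Psi=\phi'^T\Gamma\xi'$. The vectors $\bar\phi,\tilde\phi_j$ have norm at most $C\sqrt q$, and $\bar\xi,\tilde\xi_j$ have norm at most $C\delta/\sqrt q$. Summing over the blocks of $\Gamma$ gives $\sum_{J\ne\emptyset}|\Psi_J|^2\le C\delta^2$.

Let $\bar\xi_{(j)}$ and $v_{(j)}$ be the parts in cell $j$ of $\bar\xi$ and of $\langle1_S\rangle$, where $S$ is the support of $\xi'$. Then
$$\langle\tilde\phi_j\tilde\xi_j^T\rangle=\frac q{\sqrt{q-1}}\big(\operatorname{diag}(\bar\xi_{(j)})-v_{(j)}\bar\xi_{(j)}^T\big)$$
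has Frobenius norm at most $C\sqrt q\,\|\bar\xi_{(j)}\|$. Hence $|\Psi_\emptyset|\le C\delta$, and Lemma 2 gives $|\langle\Psi^p\rangle|\le(Cp\delta)^p$. Since $p\delta\sqrt\omega\to0$, the failure of (b) contributes at most $q^{-11}$.

For the other two conditions we use $L\le\mathrm e^{20\Lambda}$. As $\kappa=\omega^2\Lambda$, it suffices to show that a uniform secret fails each with probability at most $3\mathrm e^{-\kappa/8}$.

(c) This follows from (F2) after conditioning on $S$.

(d) If (d) fails, then $\|1_S-v-tA\xi'\|^2<\kappa/100$ for some $v\in V+\mathbb Re$ and $t\in\mathbb R$. At most $\kappa/25$ entries of this vector have modulus at least $1/2$. The set $T=\{i:v_i\ge1/2\}$ therefore has at most $2\kappa$ elements. Also, $t(A\xi')_i>0$ for all but $\kappa/25$ indices of $S\setminus T$.

Consequently, either $|S\cap T|\ge\kappa/5$, or at least $3\kappa/4$ entries of $A\xi'$ have the same nonzero sign. The second event has probability at most $2\mathrm e^{-\kappa/8}$. By Sauer's lemma [14], a subspace of dimension at most $2q+1$ produces at most $(d+1)^{2q+2}$ sets $T$. For each such set with $|T|\le2\kappa$, Chernoff's inequality bounds the probability of the first event by $(30/q)^{\kappa/5}$. A union bound completes the proof. ∎

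The next proposition contains the contraction that prevents information from accumulating along the chain. We write $\nabla$ for the gradient with respect to the column of $B$ that is currently moving.

**Proposition 4.** *Let $\nu$ be a nonnegative measure of mass at most 4 on regular secrets $\xi$, and let $c=\|\nu(aa^T)\|$. Then*
$$\big\|\nu\big(\mathsf E'[L\phi'\phi'^T]\big)\big\|\le C+c/2. \tag{17}$$
*During slot $(k,t)$, every function $W(\xi')$ with values in $[0,2]$ satisfies*
$$\big\|\nu\big(\mathsf E'[W\nabla L]\big)\big\|^2\le C\,\frac{c+\ell}d\Big(\nu(a_t^2)+\frac1{1-\theta_t\rho^2}\Big). \tag{18}$$

*Proof.* Consider the distribution of $\zeta$ under the product of $\nu/4$ and the Gaussian measure restricted to $\|\lambda\|^2\le\Lambda$. Complete it to a probability measure by an atom at $0$. Its second moment matrix has norm at most $C(1+c)$.

Let $X$ consist of $\Lambda$ independent samples from this measure. By (F3), $\mathbb E\|X\|^2\le C\Lambda(c+\ell)$. For a real unit vector $v$ and $f\in\{f_1,f_2\}$, condition (R2) gives
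$$\sum_j|v^Tf(BX_j/\sqrt\kappa)|^2\le C(1+\|X\|^2).$$
Taking expectations and dividing by $\Lambda$, we get
$$\nu\big(\mathbb E_\lambda[1_{\rm good}|v^Tf(w)|^2]\big)\le C(c+\ell).$$

For good $\lambda$ the product structure gives
$$|\langle(v^T\phi')^2\rangle|\le C+|v^T\bar\phi|^2,\qquad |\langle(v^T\xi')^2\rangle|\le C/d+|v^T\bar\xi|^2 .$$
By (16), the left side of (17) is at most $C+C\delta^2(c+\ell)$, which proves (17). In the same way,
$$\nu\big(\mathsf E'[L(v^T\xi')^2]\big)\le C(c+\ell)/d. \tag{19}$$

Differentiating (11) and (12) gives
$$\frac{\nabla L}L=\Big(\chi+\frac{a_t\,a^T\beta}{d-\alpha}\Big)\xi'-\frac{a_t}{d-\alpha}M,\qquad \chi=\frac{\rho(6a_t-\rho\beta_t)}{1-\theta_t\rho^2}.$$
By (R2), $|a^T\beta|\le d-\alpha$ and $|\chi|\le n^5$. Differentiating (13) twice in $\beta_t$ gives
$$F\chi^2=\mathbb E_\lambda[\zeta_t^2\mathcal E]+\frac{\rho^2F}{1-\theta_t\rho^2}.$$
Hence (R3) and (15) yield $\mathsf E'L\le C$ and $\mathsf E'[L\chi^2]\le C\big(a_t^2+1/(1-\theta_t\rho^2)\big)$.

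We now apply the Cauchy–Schwarz inequality to each of the two terms of $v^T\nabla L$. For the first we use (19). For the second we use $\nu((v^TM)^2)\le\|B\|^2c\le16dc$. This proves (18). ∎

## 5. Propagation along the chain

We define processes $W_k(\xi)$ and stopping times $\sigma_k(\xi)$ backwards, starting from $W_K=1$. Let $\sigma_k^{\rm exit}(\xi)$ be the first time at which
$$\mathsf E'\big[L_k(\xi,\xi')\,W_{k+1}(\xi')\big] \tag{20}$$
reaches $1/2$ or $2$. Let $\sigma_k^{\rm irr}(\xi)$ be the infimum of the times at which $\xi$ is irregular for link $k$. Put
$$\sigma_k=\min\{\sigma_k^{\rm loud},\sigma_k^{\rm irr},\sigma_k^{\rm exit}\},$$
and let $W_k(\xi)$ be the process (20) stopped at $\sigma_k(\xi)$. Different links move in different slots. Hence $W_k(\xi)$ is a continuous $\mathbb P_k$-martingale that starts at 1 and stays in $[1/2,2]$.

Link $k$ has an *accident* if $\sigma_k$ is finite and equals $\sigma_k^{\rm irr}$ or $\sigma_k^{\rm exit}$. It is *alive* at time $\tau$ if $\tau\le\sigma_k$ and its secret is regular at $\tau$. When the argument of $\sigma_k$ or $W_k$ is omitted, it is $\xi_k$.

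Fix a time and $\xi_k$. For $k\le j<K$ define a measure on the values of $\xi_j$ by
$$\nu_{k,j}(f)=\mathsf E\Big[f(\xi_j)\,1_{\text{links }k,\dots,j\text{ alive}}\prod_{i=k}^{j-1}L_i(\xi_i,\xi_{i+1})\Big].$$
Here $\mathsf E$ averages uniformly over the secrets after $\xi_k$, with the queries and paths held fixed. Unfolding (20) gives $\nu_{k,j}(W_j)\le W_k$. Therefore
$$\nu_{k,j}(1)\le4,\qquad \mathsf E\Big[1_{\tau\le\sigma_i\text{ for all }i\ge k}\prod_{i\ge k}L_i\Big]\le W_k\le2, \tag{21}$$
where the second inequality follows by unfolding to the end of the chain at time $\tau$.

**Lemma 3.** *The $\mathbb P_k$-probability that link $k$ has an accident is at most $2q^{-10}$.*

*Proof.* In view of Lemma 1, we only have to bound the probability that $W_k$ reaches $1/2$ or $2$.

Let $c_j=\|\nu_{k,j}(aa^T)\|$, where $a$ refers to link $j$. Then $c_k\le\Lambda$. The queries to a link are orthonormal, so (17) gives $c_{j+1}\le C+c_j/2$. Thus, at all times,
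$$c_j\le C+2^{k-j}\Lambda. \tag{22}$$
During slot $(j,t)$ with $j\ge k$, unfolding (20) shows that
$$dW_k=\nu_{k,j}\big(\mathsf E'[W_{j+1}\nabla L_j]\big)^TdB_t .$$
Its quadratic variation is therefore controlled by (18).

The integral of $1/(1-\theta_t\rho^2)$ over all slots of link $j$ is at most $CN\ell\le\Lambda$. For the term $\nu_{k,j}(a_t^2)$, fix the secrets and stop at $\min_{k\le i\le j}\sigma_i$. The product $\prod_{k\le i<j}L_i$ is then a nonnegative martingale, and $a_t^2$ has total integral at most $\Lambda$. From any stopping time on, the conditional expectation of the integral of their product is at most $\Lambda$ times the current value of the martingale. It is zero if one of these links has already stopped. Averaging over the secrets and using (21), we bound the conditional expectation of the remaining integral of $\nu_{k,j}(a_t^2)$ by $4\Lambda$.

By (18) and (22), the conditional expectation of the remaining quadratic variation of $W_k$ is thus at most
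$$\frac{C\Lambda}d\sum_{j=k}^{K-1}(\ell+2^{k-j}\Lambda)\le\frac{C_2\Lambda^2}d=\frac{C_2}\omega .$$
From any stopping time, a further displacement of $2\sqrt{C_2/\omega}$ has conditional probability at most $1/4$. By continuity, reaching $1/2$ or $2$ requires at least $\lfloor\sqrt{\omega/C_2}/4\rfloor$ successive such displacements. This has probability at most $q^{-10}$. ∎

Put $\sigma^r=\min_{i\ge r}\sigma_i$. Let $\mathcal A$ be the event that some link $k$ has an accident with $\sigma_k=\sigma^k$.

**Proposition 5.** *Under the true law $\mathbb P$ the following statements hold.*

*(i) $\mathbb P(\mathcal A)\le q^{-9}$.*

*(ii) Let $r\le k<K$ and let $\tau$ be the start of a slot. For a test determined by $\xi_1,\dots,\xi_r$ and the answers before $\tau$,*
$$\mathbb P\big(\mathcal A^c,\ \tau\le\sigma^r,\ \xi_{k+1}\text{ fails}\big)\le8q^{-10}.$$

*(iii) Except with probability $q^{-6}$, the event $\mathcal A$ does not occur and $\sigma^r=\sigma_r^{\rm loud}$ for every $r$. In that case, if a link is quiet at some sweep, all later links are quiet at that sweep.*

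*Proof.* Up to time $\sigma^k$, the joint law of the secrets and the paths has density $\prod_{i\ge k}L_i$ with respect to $\mathbb P_k$. Average over the secrets after $\xi_k$ and use (21). The probability of an accident of link $k$ with $\sigma_k=\sigma^k$ is then at most twice the bound of Lemma 3. Summing over $k$ proves (i).

On the event in (ii), all links from $r$ on are alive at time $\tau$. Change the measure to $\mathbb P_r$ and average over the secrets after $\xi_r$. The probability is at most the $\mathbb P_r$-expectation of
$$\nu_{r,k}\big(\mathsf E'[L_k\,W_{k+1}\,1_{\xi'\text{ fails}}]\big).$$
By (21) and Proposition 3 this is at most $8q^{-10}$.

Finally, suppose that $\mathcal A$ does not occur and $\sigma^r<\sigma_r^{\rm loud}$. Then $\sigma^r$ is the start of a slot $(k,t)$ with $k>r$ and $\alpha_{k,t}>\Lambda$. Thus $\xi_k$ violates (a) for $V=V_{k,t}$. Applying (ii) to all $r,k,t$ proves (iii). ∎

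## 6. The lower bound

It remains to limit how far loudness spreads within one sweep. This is where we use the linearity of a Newton system, through (10).

For a slot $(k,t)$ with $k\le K-2$, put
$$M=\sum_{t'<t}(\phi_k^Tg_{k,t'})Y_{k,t'},\qquad V''=V'+\mathbb RA_{k+1}M,\qquad \Gamma=(I-P_{V''})A_{k+1}.$$
Given all secrets and all earlier answers, $\Gamma Y_{k,t}$ is Gaussian. Let $v^2$ be the trace of its covariance. Call the slot *unlucky* if $\|\Gamma Y_{k,t}\|<20\,\omega^{-1/8}v$, and *lucky* otherwise.

A Gaussian vector $X$ whose covariance has trace $v^2$ satisfies $\mathbb E\exp(-u\|X\|^2)\le(1+2uv^2)^{-1/2}$ for $u>0$. It follows that $\mathbb P(\|X\|<\epsilon v)\le2\epsilon$. Each slot is therefore unlucky with conditional probability at most $40\,\omega^{-1/8}$.

**Lemma 4.** *Except with probability $2q^{-6}$, the event $\mathcal M$ and the conclusions of Proposition 5(iii) hold, and so does the following. Whenever $k\le K-2$ and link $k$ is quiet at sweep $t-1$:*

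*(i) $\alpha_{k+1,t}\le0.99\,d$;*

*(ii) if $\Lambda<\alpha_{k,t}\le0.99\,d$ and slot $(k,t)$ is lucky, then $\alpha_{k+1,t}\le\alpha_{k,t}/4$.*

*Proof.* Write $\xi=\xi_{k+1}$, $\phi=\phi_{k+1}$, $A=A_{k+1}$, $a=\phi_k^Tg_{k,t}$ and $\alpha=\alpha_{k,t-1}\le\Lambda$. Gaussian conditioning in (6) gives
$$Y_{k,t}=\chi\xi-\frac a{d-\alpha}M+\varsigma\gamma,\qquad \varsigma^2=\frac{d-\alpha_{k,t}}{d-\alpha},$$
$$\chi=\xi^TY_{k,t}+\frac{a\,\xi^TM}{d-\alpha}-\varsigma\,\xi^T\gamma .$$
Here $\gamma$, defined on an enlarged probability space, is a standard Gaussian vector independent of the secrets and the earlier answers.

Except with probability $q^{-10}$ we have $|\xi^T\gamma|\le\ell$ and $\|\Gamma\gamma\|\le\ell\|\Gamma\|_F$. On $\mathcal M$ we have $|\xi^TY_{k,t}|\le6|a|+1$ and $|\xi^TM|\le7\Lambda$. Hence $|\chi|\le7|a|+2\ell$.

Conditionally on $\gamma$, apply Proposition 5(ii) with $r=k$, with $\tau$ the start of slot $(k,t)$, and with the test
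$$V=V''+\mathbb RA\gamma,\qquad \Gamma,\qquad A.$$
Since link $k$ is quiet at sweep $t-1$, Proposition 5(iii) gives $\tau\le\sigma^k$. After a union bound over the slots, we may therefore assume that $\xi$ passes this test.

By (10), $V_{k+1,t}\subset V+\mathbb RA\xi$. Condition (d) now gives (i).

Under the assumptions of (ii) we have $\varsigma\ge1/10$. By (c),
$$v^2\ge\varsigma^2\big(\|\Gamma\|_F^2-\|\Gamma\xi\|^2\big)\ge\tfrac3{400}\|\Gamma\|_F^2 .$$
As the slot is lucky, $\|\Gamma Y_{k,t}\|\ge\omega^{-1/8}\|\Gamma\|_F$. We have $\Gamma M=0$ and $\Gamma\gamma\in V$, so (10), (a) and (b) give
$$\sqrt{\alpha_{k+1,t}}\le\|P_{V''}\phi\|+\frac{|\chi|\,|\phi^T\Gamma\xi|+|\phi^T\Gamma\gamma|}{\|\Gamma Y_{k,t}\|}\le(1+\ell\omega^{1/8})\,\omega^{-1/4}\sqrt\Lambda+\omega^{-3/8}\big(7\sqrt{\alpha_{k,t}}+2\ell\big).$$
The fraction is omitted if $\Gamma=0$. Since $\alpha_{k,t}>\Lambda$ and $\omega\ge\ell^{13}$, the right side is at most $\frac12\sqrt{\alpha_{k,t}}$. ∎

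**Theorem 1.** *For every sufficiently large $n$ there is a probability distribution on monotone problems (1) of dimension $n$, all having $(e,e)$ on the central path, with the following property. Any randomized black-box method that solves at most*
$$\frac{n^{1/3}}{(\log n)^{15}}$$
*Newton systems (2) halves the gap, in the sense of (3), with probability at most $n^{-1/4}$.*

*Proof.* We use the problems (4), (7), conditioned on $\mathcal M$. By fixing the seed we may assume that the method is deterministic.

From $q^3\le n\le\omega^3q^3$ we get $\ell\le\frac13\log n$ and $q\ge n^{1/3}/\omega$. Hence $N\ge2n^{1/3}/(\log n)^{15}+1$. We answer each Newton system by two sweeps. We then add a sweep with $A=0$ and $c=x+s$, where $(x,s)$ is the output, and pad to $N$ sweeps. If the method halves the gap, then link $K-1$ is loud at sweep $N$ by Proposition 2.

Let $j=\lceil3\ell\rceil$. For given $t$ and $r\le K/2+1$, divide the slots $(r+1,t),\dots,(r+j^2,t)$ into $j$ consecutive runs of length $j$. Conditionally on the past, each run contains an unlucky slot with probability at most $40j\omega^{-1/8}\le\mathrm e^{-1}$. Hence some run is entirely lucky, except with probability $q^{-3}$. Assume that this holds for all such $r,t$, and that the conclusions of Lemma 4 hold.

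Suppose that all links from $r$ on are quiet at sweep $t-1$. By Lemma 4(i), $\alpha_{k,t}\le0.99d$ for all $k>r$. Take a lucky run, starting at link $k$. If all its links are loud at sweep $t$, then Lemma 4(ii) gives $\alpha_{k+j,t}\le4^{-j}d<\Lambda$. In either case some link of index at most $r+j^2+1\le r+10\ell^2$ is quiet at sweep $t$. By Proposition 5(iii), so are all later links.

Before the first sweep all links are quiet. By induction, all links of index at least $1+10\ell^2N$ are quiet at sweep $N$. Since $10\ell^2N\le K/2$, this includes link $K-1$.

The probability of halving the gap is therefore at most
$$\frac{KNq^{-3}+2q^{-6}}{1-\mathrm e^{-q}}\le\frac1q\le n^{-1/4}.$$
∎

**Corollary 1.** *Let $n$ be sufficiently large. Suppose that a randomized black-box method uses at most $m$ backsolves of the form (2) per iteration. Suppose also that, on every monotone problem of dimension $n$ with central point $(e,e)$, it halves the gap within $T$ iterations with probability at least $1/2$. Then*
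$$T>\frac{n^{1/3}}{m(\log n)^{15}}.$$

*Proof.* Otherwise, averaging over the distribution of Theorem 1 gives a contradiction. ∎

## 7. Conclusions

A randomized method that sees a monotone LCP only through the Newton systems (2) needs $n^{1/3}$ of them, up to a power of $\log n$, to halve the gap in the worst case. This holds even though one segment in the wide neighborhood always suffices. In particular, black-box corrector-predictor methods of order $O(n^\epsilon)$, with $\epsilon<1/3$, cannot have an iteration bound polylogarithmic in $n$, whatever their directions, weights and line searches.

The result has three limitations. It is asymptotic, and the power of the logarithm has not been optimized. It does not determine the optimal exponent, which lies between $1/3$ and $1/2$. Finally, the proof uses the fact that each link is queried in one direction only. It therefore does not cover methods that use $Q^T$ and $R^T$, nor the subclasses of linear and convex quadratic programs.
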